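# Plant-Independent Filters for Switched and Parameter-Varying Systems: Sensor Threshold, Minimal Dimension, and Data-Driven Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to a transient, the state of an observable continuous-time linear time-invariant plant of known order is a linear function of the state of a fixed input-output filter. Filter-based data-driven control rests on this fact. This article determines when it extends to plants whose matrices depend on a measured, arbitrarily varying signal. For generic plants with $n$ states, $m$ inputs, $p<n$ outputs, and $k$ modes sharing one output matrix, an exact plant-independent filter exists if and only if $p>(1-1/k)n$. We compute its least dimension exactly. A linear filter attains it, while the lower bounds hold for all continuously differentiable time-varying filters with locally Lipschitz readouts. We also treat low-rank scheduling and give an existence test for reachable classes closed under scaling and shifting of the state matrix. Whenever these filters exist, we obtain a derivative-free output-feedback design from one informative noise-free experiment. For a reachable plant, its matrix inequality is feasible exactly when the plant is quadratically stabilizable by state feedback with the same gain structure.

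**Index Terms.** Data-driven control, switched systems, linear parameter-varying systems, non-minimal realizations, linear matrix inequalities.

## I. Introduction

In discrete time, a window of past inputs and outputs can replace the state of an unknown observable plant. In continuous time, such a window is infinite-dimensional, and derivatives are not measured. For linear time-invariant (LTI) plants, adaptive observer theory offers a substitute: a finite bank of filters, chosen without knowing the plant, whose state determines the plant state [2].

Bosso, Borghesi, Iannelli, Notarstefano, and Teel [1] formalized this idea as a *canonical non-minimal realization*. They combined it with data-based linear matrix inequalities (LMIs) [3] to design output-feedback controllers, and proposed nonlinear extensions as future work. The first case to settle is that of dynamics that are linear in the state but multiplied by measured signals. It includes switched, linear parameter-varying (LPV), and bilinear systems.

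*Data-Driven Control via Filters:* The filter approach has since been developed for noisy data [4], other filter structures [5], and linear quadratic control [6]. Redundancy of the filtered state is studied in [7], and an operator-based alternative is given in [8]. These works concern LTI plants. Designs for switched systems such as [9] measure the state, and the nonlinear input-output design of [10] works in discrete time.

*Observers for Time-Varying Systems:* Adaptive observers such as [11] require the time-varying state matrix to be known. Nonlinear Luenberger observers [12] use a fixed filter, but their readout generally depends on the past input. For known bilinear plants, Hara and Furuta [13] designed observers whose error is independent of the input. This amounts to unknown-input observation [14], which we use in our optimal construction. A related dimension count is sufficient for generic feedback triangularization of known switched systems [15]. To our knowledge, it was not known whether a more general filter could do better, or how many states a plant-independent filter needs in this setting.

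*Article Contribution:*

*1)* Let $r=n-p$, and let $h$ be the number of directions along which the scheduling signal couples the unmeasured states into the dynamics. If $p\le h$, every filter fails for almost every plant. If $p>h$, the least dimension of a filter serving almost every plant is

$$
r+\big(k(m+p)-p+h\big)\left\lceil \frac{r}{p-h}\right\rceil .
$$

For $k$ unrelated modes, the condition $p>h$ becomes $p>(1-1/k)n$. Thus one sensor suffices for one mode, while two modes already require measuring more than half of the state.

*2)* Consider any class of reachable plants that is closed under scaling and shifting of the state matrix. We give a necessary and sufficient subspace condition for a common filter to exist. If any filter works, a fixed linear cascade works.

*3)* For these filters, we extend the stabilization algorithm of [1] to arbitrary scheduling. Informativity is checked from the data. If the scheduling signal can be assigned during the experiment, a randomized experiment is informative with probability one.

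The lower bounds are the main technical contribution. They concern exact reconstruction by continuously differentiable filters with locally Lipschitz readouts. They assume that the scheduling signal is independent of the input and has no dwell time or rate bound.

*Article Organization:* Section II states the problems and Section III introduces the realizations. Section IV gives the data-driven design. Section V contains the existence and dimension theorems, which Section VI illustrates. Section VII concludes, and the lower bounds are proved in the Appendices.

*Notation:* We write $\operatorname{col}$ for vertical stacking, $\otimes$ for the Kronecker product, and $\operatorname{He}X=X+X^\top$. A family of matrices $X(\rho)$ is *quadratically stable* if $\operatorname{He}(X(\rho)P)\prec0$ for all $\rho$ and one $P\succ0$. A compact block-triangular family is quadratically stable if its diagonal blocks are, as one sees by rescaling the blocks.

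## II. Problem Statement

### A. Plant-Independent Filters

Consider the plant

$$
\dot x=A(\rho)x+B(\rho)u,\qquad y=Cx,\qquad [A(\rho)\ \ B(\rho)]=\sum_{i=1}^k\rho_i[A_i\ \ B_i], \tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^p$, where $m,p\ge1$ and $r:=n-p\ge1$. We assume $\operatorname{rank}C=p$ and choose coordinates in which $C=[I_p\ \ 0]$. Let $J:=\operatorname{col}(0,I_r)$ and $v:=\operatorname{col}(y,u)$.

The measured signal $\rho$ takes values in a compact set $\mathcal R\subset\{1\}\times\mathbb R^{k-1}$ that contains a basis $\rho^1,\dots,\rho^k$ of $\mathbb R^k$. If $\mathcal R$ consists of this basis, (1) is a switched system with $k$ modes. If $\mathcal R$ is a polytope, it is an LPV system. The LTI case is $k=1$.

**Assumption 1 (reachability).** No proper subspace of $\mathbb R^n$ contains every $\operatorname{im}B_i$ and is invariant under every $A_i$.

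**Definition 1.** A *filter* of dimension $\mu$ is a system

$$
\dot\zeta=f(t,\zeta,\rho,v),\qquad \zeta(0)=0\in\mathbb R^\mu, \tag{2}
$$

with $f$ continuously differentiable. It *reconstructs* the plant if there is a readout $\pi$, locally Lipschitz in $(\zeta,y)$ for each $t$, such that

$$
x(t)=\pi(t,\zeta(t),y(t))
$$

along all solutions with $x(0)=0$ and piecewise constant $\rho$ and $u$. The reconstruction is *strict* if $\pi$ does not depend on $y$.

The first problem is to decide when one filter reconstructs a whole class of plants, and to find its least dimension. The readout may depend on the plant, but $f$ may not.

**Remark 1.** Definition 1 covers uniformly convergent observers. Suppose that $f$ and $\pi$ are time-invariant and that $\zeta=0$ is an equilibrium for $v=0$ and some constant $\rho$. Suppose also that the error from rest tends to zero uniformly over all signals. Preceding any signal by a long period of rest shows that the error is identically zero.

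### B. Data-Driven Stabilization

One noise-free experiment, with unknown $x(0)$, provides

$$
(\rho(t),u(t),y(t)),\qquad t\in[0,t_N]. \tag{3}
$$

The second problem is to compute from (3) a controller that measures $(\rho,y)$ and makes the closed loop globally exponentially stable, uniformly over all measurable $\rho$.

Fix finitely many continuous scalar functions on $\mathcal R$. A matrix function is *admissible* if its entries lie in their span. For example, one may allow only constant gains, or one gain per mode. The plant is *quadratically stabilizable* if $A(\rho)+B(\rho)K(\rho)$ is quadratically stable on $\mathcal R$ for some admissible $K$.

## III. Canonical Non-Minimal Realizations

Consider a filter

$$
\dot\zeta=F(\rho)\zeta+G(\rho)u+L(\rho)y, \tag{4}
$$

with $F$, $G$, and $L$ linear in $\rho$.

**Definition 2.** The filter (4) is a *canonical non-minimal realization* of (1) if $F(\rho)$ is quadratically stable on $\mathcal R$ and (4) reconstructs (1) with a readout $x=\Pi\zeta$, where $\Pi$ is constant.

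Let $H:=C\Pi$ and $\bar F(\rho):=F(\rho)+L(\rho)H$. Starting from rest, the filter state then obeys

$$
\dot\zeta=\bar F(\rho)\zeta+G(\rho)u,\qquad y=H\zeta. \tag{5}
$$

Let $\mathcal S$ be the smallest subspace that contains every $\operatorname{im}G(\rho)$ and is invariant under every $\bar F(\rho)$. The equations that define the LTI realizations of [1] hold on this subspace.

**Lemma 1.** *For a canonical non-minimal realization,*

$$
\Pi\bar F(\rho)\zeta=A(\rho)\Pi\zeta\quad(\zeta\in\mathcal S),\qquad \Pi G(\rho)=B(\rho). \tag{6}
$$

*Under Assumption 1, $\Pi\mathcal S=\mathbb R^n$.*

*Proof.* Apply the values $\rho^{i_1},\dots,\rho^{i_s}$ for durations $d_1,\dots,d_s$, with a constant input $u$ on the first interval and zero input afterward. From rest, (5) reaches

$$
e^{\bar F(\rho^{i_s})d_s}\cdots e^{\bar F(\rho^{i_2})d_2}\int_0^{d_1}e^{\bar F(\rho^{i_1})t}\,dt\;G(\rho^{i_1})u. \tag{7}
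$$

Differentiating once in each duration at zero gives $\bar F(\rho^{i_s})\cdots\bar F(\rho^{i_2})G(\rho^{i_1})u$. Hence the states (7) with $s\le\mu$ span $\mathcal S$.

Continue from any such state with arbitrary constant $(\rho,u)$, and take the right derivative of $x=\Pi\zeta$. By linearity, this gives (6). Consequently, $\Pi\mathcal S$ contains every $\operatorname{im}B_i$ and is invariant under every $A_i$. ∎

A readout that uses $y$ can be made strict by adding one layer.

**Lemma 2.** *Suppose that $F(\rho)$ is quadratically stable and that (4) reconstructs (1) with a constant linear readout of $(\zeta,y)$. For any $\lambda>0$, appending*

$$
\dot\eta=-\lambda\eta+\rho\otimes\operatorname{col}(\zeta,v),\qquad \eta(0)=0,
$$

*gives a canonical non-minimal realization.*

*Proof.* Substitute the readout into the right-hand side of (1). Since $\rho_1=1$, we get $\dot x+\lambda x=\Pi_0(\rho\otimes\operatorname{col}(\zeta,v))$ for a constant $\Pi_0$. Thus $x=\Pi_0\eta$. The enlarged state matrix is block triangular with quadratically stable diagonal blocks. ∎

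Entries of $\eta$ that duplicate entries of $\zeta$ can be omitted.

## IV. Data-Driven Stabilization

Suppose that a canonical non-minimal realization is available, with $\Pi$ and $H$ unknown. Section V constructs such filters. As in [1] and [16], we cancel the effect of the initial state with a known auxiliary signal. Let $\chi(t)\in\mathbb R^\delta$ list the entries of the transition matrix of $\dot\epsilon=F(\rho(t))\epsilon$ from time $0$ to $t$. Entries that are zero or repeated for every $\rho$ may be omitted.

**Algorithm 1 (Data-Driven Stabilization).**

1. *Filtering.* Run (4) on the dataset (3) from zero initial state, and call the solution $\hat\zeta$.
2. *Data batches.* Let $\mathcal X$, $\mathcal Z$, and $\mathcal Y$ have as columns the values of $\chi$, $\hat\zeta$, and $y$ at times $t_1,\dots,t_N$. Choose $\mathcal Q$ with $\mathcal X\mathcal Q=0$ such that the columns of $V:=\mathcal Z\mathcal Q$ are an orthonormal basis of $\mathcal Z\ker\mathcal X$. Set
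$$
\mathcal A(\rho):=F(\rho)V+L(\rho)\mathcal Y\mathcal Q.
$$
3. *Informativity test.* Check that
$$
\operatorname{im}[\mathcal A(\rho^i)\ \ G(\rho^i)]\subset\operatorname{im}V,\qquad i=1,\dots,k. \tag{8}
$$
4. *Gain computation.* Find $\mathcal P\succ0$ and an admissible $W$ such that
$$
\operatorname{He}\big(V^\top\mathcal A(\rho)\mathcal P+V^\top G(\rho)W(\rho)\big)\prec0,\qquad \rho\in\mathcal R. \tag{9}
$$
5. *Deployment.* Run (4) from any initial state, and apply
$$
u=W(\rho)\mathcal P^{-1}V^\top\hat\zeta. \tag{10}
$$

For a switched system, (9) consists of $k$ LMIs. For a polytope and a constant gain, it suffices to impose it at the vertices.

A *randomized experiment* consists of $N=\mu+\delta$ blocks, with one sample at the end of each. In every block, $\rho$ cycles $\mu$ times through $\rho^1,\dots,\rho^k$, and $u$ is constant on each of these $k\mu$ intervals. All durations and input values are drawn independently from distributions with densities. The total length can be arbitrarily small.

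**Theorem 1.** *Let Assumption 1 hold, and let (4) be a canonical non-minimal realization of (1).*

1. *Under (8), the LMI (9) is feasible if and only if the plant is quadratically stabilizable.*
2. *Under (8), any solution of (9) gives a controller (10) that solves the problem of Section II-B.*
3. *For every $x(0)$, a randomized experiment satisfies (8) with probability one.*

*Proof.* Choose $\zeta(0)\in\mathcal S$, linear in $x(0)$, with $\Pi\zeta(0)=x(0)$, and let $\zeta$ solve the differential equation in (5). By Lemma 1, $\zeta(t)\in\mathcal S$, $x=\Pi\zeta$, and $y=H\zeta$. Hence $\epsilon:=\hat\zeta-\zeta$ satisfies $\dot\epsilon=F(\rho)\epsilon$, so it is a constant linear function of $\chi$.

It follows that $\mathcal Zg\in\mathcal S$ and $\mathcal Yg=H\mathcal Zg$ whenever $\mathcal Xg=0$. Therefore $\operatorname{im}V\subset\mathcal S$ and $\mathcal A(\rho)=\bar F(\rho)V$. By minimality of $\mathcal S$, condition (8) is equivalent to $\operatorname{im}V=\mathcal S$.

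*1)* Suppose that (9) holds. Multiply it by the full-row-rank matrix $\Pi V$ on the left and by its transpose on the right. By (6),

$$
\operatorname{He}\big(A(\rho)P+B(\rho)W(\rho)V^\top\Pi^\top\big)\prec0,\qquad P:=\Pi V\mathcal PV^\top\Pi^\top\succ0.
$$

Thus the plant is quadratically stabilizable.

Conversely, let $K$ be a quadratically stabilizing gain, and consider $\bar F+GK\Pi$ on $\mathcal S$. It leaves $\mathcal S\cap\ker\Pi$ invariant and agrees with $F$ there. On the quotient, it acts as $A+BK$. Hence it is quadratically stable, and (9) holds for some $\mathcal P$ with $W=K\Pi V\mathcal P$.

*2)* Use the same decomposition during deployment, and set $\xi:=V^\top\zeta$. Then

$$
\dot\epsilon=F\epsilon,\qquad
\dot\xi=V^\top(\mathcal A+GW\mathcal P^{-1})\xi+V^\top GW\mathcal P^{-1}V^\top\epsilon.
$$

This cascade is quadratically stable. The claim follows from $x=\Pi V\xi$ and $\hat\zeta=V\xi+\epsilon$.

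*3)* Suppose that the span of the first $j$ samples of $\operatorname{col}(\chi,\zeta)$ does not contain $\{0\}\times\mathcal S$. Choose a row $[a\ \ b]$ that annihilates these samples, with $b$ nonzero on $\mathcal S$.

Given the past, $a\chi(t_{j+1})+b\zeta(t_{j+1})$ is an entire function of the durations and inputs of the next block. It is affine in the inputs, and $\chi$ does not depend on them. By setting some durations to zero, its linear part takes as values $b$ times each vector (7) with $s\le\mu$. These vectors span $\mathcal S$, so the function is not identically zero.

The next sample therefore enlarges the span with probability one. After $N$ blocks, the span contains $\{0\}\times\mathcal S$, and so $\mathcal Z\ker\mathcal X=\mathcal S$. ∎

**Remark 2.** Parts 1 and 2 do not depend on how $\rho$ is generated. If $\rho=\varrho(y)$ for a known continuous map with values in $\mathcal R$, a solution of (8) and (9) globally exponentially stabilizes the resulting nonlinear plant. Unknown coefficients may multiply products of $\varrho(y)$ with unmeasured states.

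## V. Existence and Design of Plant-Independent Filters

### A. Existence for Structured Classes

Call $(A_1,\dots,A_k)$ *obstructed* if there is a subspace $\mathcal K$ with

$$
\{0\}\ne\mathcal K\subset\ker C,\qquad \mathcal K\subset A_1\mathcal K+\dots+A_k\mathcal K. \tag{11}
$$

For $k=1$, this means that $(C,A_1)$ has a nonzero unobservable eigenvalue. For $k\ge2$, it can happen even when the plant is observable under every scheduling signal.

For $\lambda>0$, consider the cascade

$$
\dot\zeta_j=-\lambda\zeta_j+\rho\otimes\zeta_{j-1},\qquad \zeta_0:=v,\qquad j=1,2,\dots \tag{12}
$$

Its states are exponentially weighted versions of the iterated integrals used in [17].

**Theorem 2.**

1. *If $(A_1+\lambda I,A_2,\dots,A_k)$ is not obstructed, then $r$ layers of (12) reconstruct the plant, and $r+1$ layers form a canonical non-minimal realization.*
2. *If Assumption 1 holds and $(A_1,\dots,A_k)$ is obstructed, then any filter reconstructs the plant $(\gamma A(\rho),B(\rho),C)$ for at most finitely many $\gamma>0$.*

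*Consequently, consider a class of plants of fixed dimensions that satisfy Assumption 1. Suppose that it is closed under $A(\rho)\mapsto\gamma A(\rho)+\alpha I$ for $\gamma>0$ and $\alpha\in\mathbb R$. One filter reconstructs the whole class if and only if no member is obstructed. In that case, (12) does so for every $\lambda>0$.*

*Proof.* Part 2 is proved in Appendix II, and the last statement follows from the two parts.

For part 1, let $\bar A_1:=A_1+\lambda I$ and $\bar A_i:=A_i$ for $i\ge2$. Define

$$
\mathcal K_0:=\ker C,\qquad \mathcal K_{j+1}:=\ker C\cap\sum_i\bar A_i\mathcal K_j.
$$

These subspaces decrease. Equality at a nonzero subspace would be an obstruction, so $\mathcal K_r=\{0\}$.

We claim that if a row $c$ annihilates $\mathcal K_j$, then, from rest, $cx$ is a constant linear function of $y,\zeta_1,\dots,\zeta_j$. This is clear for $j=0$. If $c$ annihilates $\mathcal K_{j+1}$, write $c=aC+c'$, where each $c'\bar A_i$ annihilates $\mathcal K_j$. By induction,

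$$
\Big(\frac d{dt}+\lambda\Big)c'x=\sum_i\rho_i(c'\bar A_ix+c'B_iu)
$$

is a constant linear function of $\rho\otimes\zeta_0,\dots,\rho\otimes\zeta_j$. Thus $c'x$ is the same function of $\zeta_1,\dots,\zeta_{j+1}$, which proves the claim. Take $j=r$ and apply Lemma 2. ∎

### B. Sensor Threshold and Minimal Dimension

The *coupling rank* of (1) is $\operatorname{rank}[A_2J\ \cdots\ A_kJ]$. For $0\le h\le\min\{n,(k-1)r\}$, the plants of coupling rank at most $h$ are parameterized by

$$
A_i=[A_i'\ \ DR_i],\qquad D\in\mathbb R^{n\times h},\quad R_i\in\mathbb R^{h\times r},\quad i\ge2.
$$

Let $\Theta_h$ be the Euclidean space of the parameters $\theta=(A_1,D,A_i',R_i,B_i)$, with Lebesgue measure. The largest $h$ gives all plants (1). In that case, the parameterization is onto and is a submersion almost everywhere, so "almost every" has its usual meaning for $(A_i,B_i)$.

**Theorem 3.** *Let $q:=p-h$.*

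1. *If $q\le0$, every filter reconstructs only a null set of plants in $\Theta_h$.*
2. *If $q>0$, let $\nu:=\lceil r/q\rceil$. Every filter that reconstructs a non-null set of plants in $\Theta_h$ has dimension at least*
$$
\mu^\star:=r+\big(k(m+p)-q\big)\nu. \tag{13}
$$
*A filter (4) of dimension $\mu^\star$, with constant Hurwitz $F$, reconstructs almost every plant in $\Theta_h$.*
3. *If $q>0$, strict reconstruction of a non-null set requires dimension at least $k(m+p)n/q$. One filter of dimension $k(m+p)(k\nu+1)$ is a canonical non-minimal realization of almost every plant in $\Theta_h$.*

*Proof.* Part 1 and the lower bounds are proved in Appendix II. Here we construct the filters. For $\lambda>0$, let

$$
\dot\zeta_1=-\lambda\zeta_1+\rho\otimes v,\qquad
\dot\zeta_j=-\lambda\zeta_j+\zeta_{j-1},\quad j=2,\dots,\nu. \tag{14}
$$

*Decoupling.* Following the idea of [13], [14], we annihilate the directions of $D$. Set $\bar A_1:=A_1+\lambda I$, and suppose that $M:=[\bar A_1J\ \ D]\in\mathbb R^{n\times(n-q)}$ has full column rank. Choose $E\in\mathbb R^{r\times n}$ and a full-row-rank $Q\in\mathbb R^{q\times n}$ with

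$$
EM=[I_r\ \ 0],\qquad QM=0.
$$

Let $T_0:=0$ and $T_j:=Q(JE)^{j-1}$. Then $T_jD=0$ and $T_j\bar A_1J=T_{j-1}J$, so $T_j(A(\rho)+\lambda I)-T_{j-1}$ vanishes on $\ker C$. Hence there are constant matrices $\Gamma_j$ with

$$
\Big(\frac d{dt}+\lambda\Big)T_jx=T_{j-1}x+\Gamma_j(\rho\otimes v).
$$

The first $p$ columns of $\Gamma_1$ are $Q\bar A_1C^\top$. From rest, we obtain

$$
T_jx=\sum_{l=1}^j\Gamma_{j-l+1}\zeta_l,\qquad j=1,\dots,\nu. \tag{15}
$$

*Removing states.* Let $e:=q\nu-r$, so that $0\le e<q\le p$. Let $\zeta'$ be the first $e$ entries of $\zeta_\nu$, and let $\Gamma'$ be the first $e$ columns of $\Gamma_1$. Define the square matrix

$$
\Delta:=\big[\operatorname{col}(T_1J,\dots,T_\nu J)\quad \operatorname{col}(0,\dots,0,\Gamma')\big].
$$

Write $x=C^\top y+Jz$. Then (15) expresses $\Delta\operatorname{col}(z,-\zeta')$ as a linear function of $y$ and the other filter states. If $\Delta$ is invertible, these determine $x$ linearly. Since $\zeta'$ drives no other state, it can be deleted. This leaves $k(m+p)\nu-e=\mu^\star$ states.

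*Genericity.* Choose $Q_0\in\mathbb R^{q\times r}$ and $E_0\in\mathbb R^{r\times r}$ with

$$
\operatorname{col}(Q_0,Q_0E_0,\dots,Q_0E_0^{\nu-1})=\operatorname{col}(I_r,0).
$$

For instance, let $Q_0$ read the first $q$ coordinates and let $E_0$ shift by $q$, both padded with zeros. The matrix $\operatorname{col}(E_0,0_{h\times r},Q_0)$ has rank $r$, so it equals $UJ$ for some invertible $U$. Write $U^{-1}=[M_0\ \ M']$, where $M'$ has $q$ columns.

For general $\theta$, take $E$ and $Q$ to be the first $r$ and last $q$ rows of $[M\ \ M']^{-1}$. Then $\det\Delta$ is rational in $\theta$. The matrices $M$ and $A_1C^\top$ are independent free parameters, so we can arrange $M=M_0$ and $\Gamma'=\operatorname{col}(0,I_e)$. This gives $\Delta=I$. Hence $\Delta$ is defined and invertible for almost every $\theta$.

Finally, apply Lemma 2 to (14). The vector $\eta$ has $k(m+p)(k\nu+1)$ entries and duplicates all of $\zeta$, which gives the dimension in part 3. ∎

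**Corollary 1.** *For unstructured plants (1), a filter reconstructing almost every plant exists if and only if*

$$
p>\Big(1-\frac1k\Big)n.
$$

*In that case $q=n-kr$. If $q$ divides $r$, the least dimensions for reconstruction and strict reconstruction are, respectively,*

$$
\frac{k(m+p)\,r}{n-kr}\qquad\text{and}\qquad\frac{k(m+p)\,n}{n-kr}.
$$

*Proof.* Take $h=\min\{n,(k-1)r\}$ in Theorem 3. When $q$ divides $r$, we have $k\nu+1=n/q$. ∎

For $k=1$, the second value is $(m+p)n/p$, the dimension of the filter that [1] uses for uniform observability indices.

## VI. Examples

### A. A Mass with an Adjustable Damper

Let an unknown mass $1/\gamma$ move under a known force $u$ and a measured damping coefficient $\rho_2(t)\in[1,2]$. Its position $y$ is measured:

$$
\gamma^{-1}\ddot y+\rho_2\dot y=u.
$$

With position and momentum as states, the state matrix is $\gamma(A_1+\rho_2A_2)$, where

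$$
A_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0\\0&-1\end{bmatrix}.
$$

The plant is reachable, and it is observable for every damping signal. However, $\ker C=A_2\ker C$. By Theorem 2, no filter of any dimension reconstructs it for infinitely many values of the mass.

Now attach the damper to a second moving mass whose velocity $y_2$ is measured:

$$
m_1\ddot y_1=u-\rho_2(\dot y_1-y_2),\qquad m_2\dot y_2=\rho_2(\dot y_1-y_2).
$$

Here $h=1<p=2$. The variable $w:=m_1\dot y_1+m_2y_2-\lambda m_1y_1$ satisfies

$$
\dot w+\lambda w=u+\lambda m_2y_2-\lambda^2m_1y_1.
$$

First-order filters of $u$, $y_1$, and $y_2$ therefore reconstruct the state for all masses.

### B. Growth Near the Threshold

For unstructured plants with $n=21$ and $m=1$, Theorem 3 gives the following least dimensions.

| Outputs $p$ | 14 | 13 | 12 | 11 | 10 |
|---|---|---|---|---|---|
| One mode | 8 | 9 | 10 | 11 | 13 |
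| Two modes | 30 | 54 | 78 | 240 | no filter |

## VII. Conclusion

For generic plants under arbitrary scheduling, an exact plant-independent filter exists precisely when the number of outputs exceeds the coupling rank. Above this threshold, a linear filter has the least possible dimension, and one additional layer supports a derivative-free LMI design. At or below it, no continuously differentiable filter with a locally Lipschitz readout suffices. We have not treated noisy data or nonsmooth filters. Lower bounds for scheduling signals that have a dwell time, or are tied to the input or output, also remain open.

## Appendix I: From Nonlinear Filters to Linear Equations

Fix a filter (2). Choose $\tau>0$ such that its solutions exist on $[0,\tau]$ and satisfy $|\zeta|\le1$ for all measurable $\rho$ and all $|v|\le1$. Every function below is defined on $[0,\tau]$.

### A. A Signal That Visits Every Mode Everywhere

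There is a measurable signal $\rho$ with values in $\{\rho^1,\dots,\rho^k\}$ that takes each value on a set of positive measure in every interval; compare [18]. To construct it, enumerate all pairs of a rational interval and a mode. For each pair, assign the mode to a compact nowhere dense subset of the interval that has positive measure and is disjoint from the earlier sets. Assign $\rho^1$ elsewhere.

Fix this signal. For continuous scalar functions $\varphi_i$,

$$
\sum_i\rho_i\varphi_i=0\ \text{ a.e.}\quad\Longrightarrow\quad\varphi_1=\dots=\varphi_k=0. \tag{16}
$$

Indeed, each continuous function $\sum_i\rho^j_i\varphi_i$ vanishes on a dense set, and the $\rho^j$ form a basis. Property (16) plays the role that true roughness has in [19].

**Lemma 3.** *There is a square-integrable matrix function $\Omega$ with $\mu$ rows, independent of the plant, with the following property. For every reconstructed plant, there are constant matrices $P_1,P_2$ such that*

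$$
x(\tau)=P_1\int_0^\tau\Omega v\,dt+P_2y(\tau) \tag{17}
$$

*for $x(0)=0$ and all piecewise constant $u$. For strict reconstruction, $P_2=0$.*

*Proof.* Approximate $\rho$ almost everywhere by piecewise constant signals with the same values. By Gronwall's inequality and continuity of the readout, the identity $x(\tau)=\pi(\tau,\zeta(\tau),y(\tau))$ extends to $\rho$ for small $u$.

The input $\varepsilon u$ produces the signals $\varepsilon x$ and $\varepsilon v$. The variational equation of (2) gives

$$
\zeta^\varepsilon(\tau)=\zeta^0(\tau)+\varepsilon\int_0^\tau\Omega v\,dt+o(\varepsilon).
$$

The kernel $\Omega$ is computed along the response $\zeta^0$ to $v=0$, which does not depend on the plant. Using the Lipschitz property of $\pi$ and letting $\varepsilon\to0$, we get

$$
|x(\tau)|\le c\Big(\Big|\int_0^\tau\Omega v\,dt\Big|+|y(\tau)|\Big),
$$

without the last term in the strict case. All three vectors are linear in $u$, so the first is a linear function of the others. ∎

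Only (17) is used from now on.

### B. A Finite-Dimensional Space of Multipliers

Let $\mathcal F$ be the span of the rows of $\Omega$, so that $\dim\mathcal F\le\mu$. Let $\mathbb H$ be the space of absolutely continuous functions with square-integrable derivative. A *multiplier* of the plant $\theta$ is a row $\psi\in\mathbb H^{1\times n}$ with

$$
(\dot\psi+\psi A(\rho))J=0.
$$

Define

$$
\mathcal J_\theta\psi:=\big[(\dot\psi+\psi A(\rho))C^\top\quad \psi B(\rho)\big].
$$

Differentiating $\psi x$ shows that, from rest,

$$
\psi(\tau)x(\tau)=\int_0^\tau(\mathcal J_\theta\psi)\,v\,dt. \tag{18}
$$

**Lemma 4.** *There is a finite-dimensional space $\mathcal V\subset\mathbb H$, depending only on $\mathcal F$ and $n$, such that the following holds for every plant satisfying Assumption 1. Each multiplier with $\mathcal J_\theta\psi\in\mathcal F$ has all its entries in $\mathcal V$, and $\mathcal J_\theta$ is injective on multipliers.*

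*Proof.* Let $\mathcal U_0$ be the span of the entries of the elements of $\mathcal F$. Given $\mathcal U_j$, let $\mathcal V_j$ be the span of the components of all tuples $(\varphi_1,\dots,\varphi_k)\in\mathbb H^k$ with $\sum_i\rho_i\varphi_i\in\mathcal U_j$. Set

$$
\mathcal U_{j+1}:=\mathcal U_j+\{\dot\varphi:\varphi\in\mathcal V_j\}.
$$

By (16), these increasing spaces are finite-dimensional. Take $\mathcal V:=\mathcal V_{n-1}$.

Suppose that $\mathcal J_\theta\psi=[l\ \ g]\in\mathcal F$. Then

$$
\dot\psi+\psi A(\rho)=lC,\qquad \psi B(\rho)=g.
$$

The second equation gives $\psi b\in\mathcal V_0$ for each column $b$ of each $B_i$. If $\psi b\in\mathcal V_j$, the first gives

$$
\sum_i\rho_i\psi A_ib=lCb-\frac d{dt}(\psi b)\in\mathcal U_{j+1},
$$

so $\psi A_ib\in\mathcal V_{j+1}$ for every $i$. By Assumption 1, the vectors generated in at most $n-1$ steps span $\mathbb R^n$. This proves the first claim. If $l=0$ and $g=0$, the same induction and (16) give $\psi=0$. ∎

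For any $\theta$, let $\mathcal M_\theta$ be the space of multipliers with entries in $\mathcal V$, and let

$$
\mathcal N_\theta:=\{\psi\in\mathcal M_\theta:\mathcal J_\theta\psi\in\mathcal F\}.
$$

**Lemma 5.** *Suppose that a plant satisfies Assumption 1 and (17). Then no nonzero vector of $\ker C$ is annihilated by all $\psi\in\mathcal N_\theta$. Moreover, $\dim\mathcal N_\theta\ge r$, and $\dim\mathcal N_\theta\ge n$ if $P_2=0$.*

*Proof.* Let $c$ be a row of $I-P_2C$. By (17), $cx(\tau)=\int_0^\tau(ly+gu)\,dt$ for some $[l\ \ g]\in\mathcal F$. Solve $\dot\psi+\psi A(\rho)=lC$ with $\psi(\tau)=c$. This is a multiplier, and (18) gives

$$
\int_0^\tau(\psi B(\rho)-g)u\,dt=0
$$

for all piecewise constant $u$. Hence $\mathcal J_\theta\psi=[l\ \ g]$, and $\psi\in\mathcal N_\theta$ by Lemma 4. The claims follow because $(I-P_2C)J=J$. ∎

For a subspace $\mathcal W\subset\mathcal V$, write $\rho\mathcal W:=\{\sum_i\rho_i\varphi_i:\varphi_i\in\mathcal W\}$. By (16), it has dimension $k\dim\mathcal W$. There are linear maps $\partial_i:\mathcal V\to\mathcal V$, independent of the plant, such that

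$$
\dot\varphi=\sum_i\rho_i\,\partial_i\varphi\qquad\text{whenever }\varphi\in\mathcal V\text{ and }\dot\varphi\in\rho\mathcal V. \tag{19}
$$

Indeed, (16) defines them uniquely on this subspace, and we extend them linearly to $\mathcal V$. Applying them entrywise, every $\psi\in\mathcal M_\theta$ satisfies

$$
\psi A_iJ+(\partial_i\psi)J=0,\qquad i=1,\dots,k. \tag{20}
$$

Thus a single differential constraint has become $k$ separate algebraic constraints.

## Appendix II: Technical Proofs

### A. Proof of Theorem 2, Part 2

Let $\mathcal K$ satisfy (11), and set $\mathcal K':=\sum_iA_i\mathcal K\supset\mathcal K$. Every scaled plant satisfies Assumption 1. For its multipliers in $\mathcal M_\theta$, (20) gives

$$
\gamma\,\psi A_iz+\partial_i(\psi z)=0,\qquad z\in\mathcal K,\quad i=1,\dots,k.
$$

This is a finite-dimensional linear system for the restriction $\psi:\mathcal K'\to\mathcal V$. Its matrix has the form $\gamma\mathcal L_0+\mathcal L_1$, and $\mathcal L_0$ is injective by the definition of $\mathcal K'$. Some maximal minor is therefore a nonzero polynomial in $\gamma$.

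For all but finitely many $\gamma$, every $\psi\in\mathcal N_\theta$ thus annihilates $\mathcal K$. By Lemmas 3 and 5, those plants are not reconstructed. ∎

### B. Proof of the Lower Bounds in Theorem 3

Suppose that the filter reconstructs a non-null subset of $\Theta_h$. Let $s:=r$, or $s:=n$ for strict reconstruction.

*1) Choice of a plant.* The space $\mathcal N_\theta$ is the kernel of a linear map between fixed finite-dimensional spaces, and this map is polynomial in $\theta$. Hence $\dim\mathcal N_\theta$ takes its minimum $s_0$ on an open set of full measure. Assumption 1 also holds almost everywhere. Lemmas 3 and 5 give $s_0\ge s$.

We may now study any plant at which this minimum is attained, whether or not it is reconstructed. Fix an inner product on $\mathcal V$, and let

$$
c_0:=2\sum_i\|\partial_i\|,\qquad \mathbf A:=[A_1J\ \cdots\ A_kJ].
$$

The generic rank of $\mathbf A$ is $\min\{n,r+h\}=n-\max\{q,0\}$, and its rank never exceeds this value. By scaling $A_1$ and $D$, we find a nonempty open set on which:

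- $A_1$ is invertible and $\mathbf A$ has this rank;
- all nonzero singular values of $A_1$ and $\mathbf A$ exceed $c_0$.

Choose $\theta$ in this set such that Assumption 1 holds and $\dim\mathcal N_\theta=s_0$. Let $\mathcal W\subset\mathcal V$ be the span of the entries of all elements of $\mathcal N_\theta$, and let $d:=\dim\mathcal W$.

We use the following fact twice. If all nonzero singular values of $\mathcal L_0$ exceed $\|\mathcal L_1\|$, then

$$
\dim\ker(\mathcal L_0+\mathcal L_1)\le\dim\ker\mathcal L_0. \tag{21}
$$

This holds because $\mathcal L_0+\mathcal L_1$ is injective on $(\ker\mathcal L_0)^\perp$.

*2) The threshold.* On $\mathcal W^{1\times n}$, take

$$
\mathcal L_0\psi=\psi\mathbf A,\qquad \mathcal L_1\psi=[(\partial_1\psi)J\ \cdots\ (\partial_k\psi)J].
$$

By (20), $\mathcal N_\theta\subset\ker(\mathcal L_0+\mathcal L_1)$. Thus (21) gives

$$
1\le s\le s_0\le d\max\{q,0\}. \tag{22}
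$$

This proves part 1. From now on $q>0$, and $d\ge\lceil s/q\rceil$.

*3) Perturbing the plant.* Replace $A_i$ by $A_i+\varepsilon X_iC$ and $B_i$ by $B_i+\varepsilon Y_i$, with $X_i,Y_i$ arbitrary. This defines a line $\theta_\varepsilon$ in $\Theta_h$. Since $CJ=0$ and $CC^\top=I$,

$$
\mathcal M_{\theta_\varepsilon}=\mathcal M_\theta,\qquad
\mathcal J_{\theta_\varepsilon}\psi=\mathcal J_\theta\psi+\varepsilon\sum_i\rho_i\psi[X_i\ \ Y_i].
$$

For small $\varepsilon$, the kernel $\mathcal N_{\theta_\varepsilon}$ has constant dimension. Each $\psi\in\mathcal N_\theta$ therefore extends to a smooth curve $\psi_\varepsilon\in\mathcal N_{\theta_\varepsilon}$, whose derivative $\psi'$ at $\varepsilon=0$ lies in $\mathcal M_\theta$. Differentiating $\mathcal J_{\theta_\varepsilon}\psi_\varepsilon\in\mathcal F$ gives

$$
\mathcal J_\theta\psi'+\sum_i\rho_i\psi[X_i\ \ Y_i]\in\mathcal F.
$$

As $\psi$, $X_i$, and $Y_i$ vary, the sums span $\mathcal T:=(\rho\mathcal W)^{1\times(p+m)}$. Hence

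$$
\mathcal T\subset\mathcal F+\mathcal J_\theta\mathcal M_\theta,\qquad \dim\mathcal T=k(m+p)d. \tag{23}
$$

*4) Bounding the overlap.* Suppose that $\psi\in\mathcal M_\theta$ and $\mathcal J_\theta\psi\in\mathcal T$. Then all entries of $\dot\psi+\psi A(\rho)$ lie in $\rho\mathcal W$, so those of $\dot\psi$ lie in $\rho\mathcal V$. By (19) and (16), all entries of $\partial_i\psi+\psi A_i$ lie in $\mathcal W$.

Let $\mathsf P$ be the orthogonal projection of $\mathcal V$ onto $\mathcal W$, and let $\mathsf P^\perp:=I-\mathsf P$. On $\mathcal V^{1\times n}$, take

$$
\begin{aligned}
\mathcal L_0\psi&=\big(\mathsf P^\perp\psi A_1,\ \mathsf P\psi\mathbf A\big),\\
\mathcal L_1\psi&=\big(\mathsf P^\perp\partial_1\psi,\ \mathsf P[(\partial_1\psi)J\ \cdots\ (\partial_k\psi)J]\big).
\end{aligned}
$$

The preceding observation and (20) show that $\psi\in\ker(\mathcal L_0+\mathcal L_1)$. The nonzero singular values of $\mathcal L_0$ are among those of $A_1$ and $\mathbf A$, and its kernel has dimension $qd$. Also, $\|\mathcal L_1\|\le c_0$. By (21),

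$$
\dim(\mathcal T\cap\mathcal J_\theta\mathcal M_\theta)\le qd. \tag{24}
$$

*5) Counting.* By Lemma 4, $\mathcal F\cap\mathcal J_\theta\mathcal M_\theta=\mathcal J_\theta\mathcal N_\theta$ has dimension $s_0$. Taking (23) modulo $\mathcal J_\theta\mathcal M_\theta$ and using (24), we obtain

$$
k(m+p)d-qd\le\dim\mathcal F-s_0\le\mu-s.
$$

Since $q\le p<k(m+p)$, inequality (22) gives

$$
\mu\ \ge\ s+\big(k(m+p)-q\big)\Big\lceil\frac sq\Big\rceil\ \ge\ \frac{k(m+p)s}{q}.
$$

Taking $s=r$ proves (13), and taking $s=n$ proves the bound in part 3. ∎

## References

[1] A. Bosso, M. Borghesi, A. Iannelli, G. Notarstefano, and A. R. Teel, "Data-driven control of continuous-time LTI systems via non-minimal realizations," arXiv:2505.22505, 2025.

[2] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[3] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, 2020.

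[4] A. Bosso, M. Borghesi, A. Iannelli, B. Yi, and G. Notarstefano, "Data-driven stabilization of continuous-time LTI systems from noisy input-output data," arXiv:2511.11417, 2025.

[5] C. Possieri, "Derivative free data-driven stabilization of continuous-time linear systems from input-output data," arXiv:2601.13848, 2026.

[6] W. Li, B. Yi, P. J. Antsaklis, and H. Lin, "Data-driven linear quadratic control using output-feedback via non-minimal realization," arXiv:2605.16752, 2026.

[7] Q. Chen, M. Liu, L. Wang, Z. Lin, and M. Fu, "Reinforcement learning-based output feedback LQR for continuous-time MIMO systems," arXiv:2608.11750, 2026.

[8] M. Wakaiki, "Data-driven stabilization of continuous-time systems with noisy input-output data," arXiv:2602.02992, 2026.

[9] M. Bianchi, S. Grammatico, and J. Cortés, "Data-driven stabilization of switched and constrained linear systems," *Automatica*, vol. 171, 2025.

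[10] R. Strässer, J. Berberich, M. Schaller, K. Worthmann, and F. Allgöwer, "Koopman meets input-output data: Data-driven output-feedback control of nonlinear systems with closed-loop guarantees," arXiv:2606.07758, 2026.

[11] Q. Zhang, "Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[12] P. Bernard and V. Andrieu, "Luenberger observers for nonautonomous nonlinear systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[13] S. Hara and K. Furuta, "Minimal order state observers for bilinear systems," *Int. J. Control*, vol. 24, 1976.

[14] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.

[15] H. Haimovich and J. H. Braslavsky, "Sufficient conditions for generic feedback stabilizability of switching systems via Lie-algebraic solvability," *IEEE Trans. Autom. Control*, vol. 58, 2013.

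[16] Z. Hu, C. De Persis, J. W. Simpson-Porco, and P. Tesi, "Data-driven harmonic output regulation of a class of nonlinear systems," *Systems & Control Letters*, vol. 200, 2025.

[17] M. Fliess, "Fonctionnelles causales non linéaires et indéterminées non commutatives," *Bull. Soc. Math. France*, vol. 109, 1981.

[18] W. Rudin, "Well-distributed measurable sets," *Amer. Math. Monthly*, vol. 90, 1983.

[19] P. Friz and A. Shekhar, "Doob–Meyer for rough paths," *Bull. Inst. Math. Acad. Sin. (N.S.)*, vol. 8, 2013.
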